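# Dimension-Free Evaluation and Neural Approximation of Optimal Transport Maps between the Gaussian and Its Log-Lipschitz Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for neural optimal transport (OT) leave one term to be controlled: the error of approximating the Brenier potential by a network. Smoothness bounds this term only at a cost exponential in the dimension $d$. We bound it instead from assumptions on the distributions. Let $\gamma$ be the standard Gaussian measure, let $\mu\propto e^{-f}\gamma$ with $f$ any $M$-Lipschitz function, and let $\nu$ be $\gamma$ or an analytic perturbation of $\gamma$ with parameter $M$. We prove that the OT map between $\mu$ and $\nu$ can be evaluated at any point, in either direction, to root mean square error $\varepsilon$ from $\varepsilon^{-C(M)}$ evaluations of the unnormalized log-densities and their gradients. This number does not depend on $d$. Neither log-concavity nor smallness of $M$ is needed, although the exponent grows very quickly with $M$. When the two perturbations are tanh networks, the non-quadratic part of the potential is approximated by a polynomially larger tanh network, and a semi-dual estimator has sample complexity polynomial in $d$ for fixed $M$.

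## 1 Introduction

Neural OT estimators are meant for high-dimensional problems, such as sending Gaussian noise to data or sending data to Gaussian ranks. Their theory separates a statistical error from an approximation error. Li, Ding, Xue and Li [16], building on [12, 5, 6], gave a particularly convenient form of this decomposition. Their approximation term is the uniform distance, on a ball, from the Brenier potential to the network class.

For an $\alpha$-smooth potential, [16] uses networks of width $n^{d/(d+2\alpha)}$ and obtains the rate $n^{-\alpha/(d+2\alpha)}$. Some deterioration with $d$ is unavoidable over smoothness classes [12]. Dimension-free exponents are known when the potential is assumed to lie in a Barron space [6]. However, the potential solves a fully nonlinear Monge–Ampère equation, so this assumption is hard to check from the distributions. Even when both log-densities are small networks, it is not clear that any small network approximates the potential.

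Two other lines of work bear on this problem. The first proves dimension-free Lipschitz bounds for transport between the Gaussian and its log-Lipschitz perturbations. These are due to Fathi, Mikulincer and Shenfeld [7] for the heat-flow map and to Gwóźdź [9] for the Brenier map. Such bounds do not by themselves give small networks. The second solves high-dimensional PDEs by sampling. Multilevel Picard methods have polynomial cost for semilinear equations [13]. Branching representations [10, 18] allow nonlinearities in the derivatives, under integrability conditions that are typically verified for small data or short times.

This leads to the following question:

*Is the optimal transport map between two high-dimensional distributions only polynomially harder to compute than their densities?*

We answer it positively for log-Lipschitz perturbations of the Gaussian, when one of the two perturbations is zero or analytic. Table 1 places the result among earlier ones.

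Table 1: Assumptions and dependence on the dimension.

| | Main assumption | Conclusion |
|---|---|---|
| [12, 16] | Smooth potential | Rates whose exponent vanishes as $d\to\infty$ |
| [6] | Barron potential | Rates whose exponent does not vanish |
| [7, 9] | Log-Lipschitz density ratios | Dimension-free Lipschitz bounds |
| This paper | Log-Lipschitz density ratios, one analytic | Dimension-free query complexity, polynomial-size networks |

Our contributions are as follows.

**1. A convergent expansion for large perturbations.** A reweighted Taylor expansion around the Gaussian converges geometrically to the potential, at a rate independent of $d$ (Proposition 3.3). This rests on a Hilbert–Schmidt estimate for the Hessian (Proposition 3.2).

**2. Evaluation with a dimension-free number of queries.** Theorem 3.4 approximates the map by the gradient of an explicit random polynomial in $\varepsilon^{-C(M)}$ shifted copies of the log-density ratios. It uses them only as black boxes.

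**3. Neural OT without the curse of dimensionality.** If the log-density ratios are also tanh networks, then polynomial network size and polynomial sample size suffice (Theorems 3.6 and 3.7).

All bounds are polynomial for fixed $M$. We do not claim that the exponent is practical, or that the networks can be trained efficiently.

**Notations and Terminologies** We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor. We set $\|F\|_\infty=\sup|F|$, $A:B=\operatorname{tr}(AB)$ and $\operatorname{sd}(U)^2=\mathbb E|U-\mathbb EU|^2$. The ball of radius $R$ about the origin is $B_R$. The letters $Z,\zeta$, with primes or indices, denote independent vectors with law $\gamma=N(0,I_d)$. Unless stated otherwise, constants $C,c>0$ and those hidden in $\lesssim$ **depend only on $M$**. Always $0<\varepsilon\le1/2$.

## 2 Background on Optimal Transport

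Let $\mu\propto e^{-f}\gamma$ and $\nu\propto e^{-g}\gamma$ have finite second moments. By Brenier's theorem [2], there is an almost everywhere unique gradient of a convex function, $T=\nabla\varphi$, with $T_\#\mu=\nu$. It is the OT map for the quadratic cost. We write
$$\varphi(x)=\tfrac12|x|^2+u(x),\qquad u(0)=0 .$$
Let $L=\Delta-x\cdot\nabla$. If $T$ is a $C^1$ diffeomorphism, the condition $T_\#\mu=\nu$ is equivalent to
$$Lu+\mathcal N(u)+f-g(x+\nabla u)=\text{const},\qquad \mathcal N(u)=\log\det(I+\nabla^2u)-\Delta u-\tfrac12|\nabla u|^2. \tag{1}$$
The Ornstein–Uhlenbeck semigroup and the inverse of $-L$ are
$$P_sh(x)=\mathbb E\,h(e^{-s}x+\vartheta_sZ),\qquad \mathcal Rh=\int_0^\infty\big(P_sh-P_sh(0)\big)\,ds,$$
where $\vartheta_s=(1-e^{-2s})^{1/2}$. Finally, the sieved conjugate of [5, 16] is $\phi_R^*(y)=\sup_{|x|\le R}\{x\cdot y-\phi(x)\}$.

## 3 Main Results

Sections 3.1 and 3.2 give the two analytic tools. Section 3.3 states the main theorem, and Section 3.4 applies it to neural estimators.

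### 3.1 A Dimension-Free Regularity Estimate

**Assumption 3.1.** *For some $M\ge1$, the function $f$ is $M$-Lipschitz, and $g$ is smooth with $\|\nabla^rg\|_\infty\le M^rr!$ for every $r\ge1$.*

For example, $f$ may be a network of any depth and width, with 1-Lipschitz activations, whose layer operator norms have product at most $M$. The following targets are allowed.

1. **The Gaussian itself:** $g=0$.
2. **Gaussian mixtures:** $\nu=\pi*\gamma$ for any law $\pi$ on $B_{M/2}$. Here $-\nabla^rg$ is a cumulant tensor of a law on $B_{M/2}$, and the moment–cumulant formula gives the bound.
3. **Two-layer networks:** $g(y)=\sum_ic_i\tanh(a_i\cdot y+b_i)$, with $M$ depending only on $\sum_i|c_i|$ and $\max_i|a_i|$.

**Proposition 3.2 (Regularity).** *Under Assumption 3.1, $u\in C^2$, and for some $\beta=\beta(M)\ge1$,*
$$\|\nabla u\|_\infty\le2M,\qquad \beta^{-1}I\preceq\nabla^2\varphi\preceq\beta I,$$
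$$\|\nabla^2u\|_\infty\le C,\qquad|\nabla^2u(x)-\nabla^2u(y)|\le C|x-y|^{1/2}.$$

**Comparison with existing regularity results.** Dimension-free operator norm bounds in this regime are due to [9]; we include a short proof for completeness. Klartag and Kolesnikov [15] used Calabi's computation [3] to obtain dimension-free third-order bounds for smooth log-concave measures. We need Hilbert–Schmidt bounds when $f$ is merely Lipschitz. We get them by applying that computation to a nearby solution with smooth data.

### 3.2 A Convergent Expansion

Replace $(f,g)$ by $(tf,tg)$ in (1) and expand formally in $t$. The coefficients are $u_k=\mathcal Rh_k$, where $h_1=f-g$ and, for $k\ge2$,
$$\begin{aligned}h_k={}&\sum_{r\ge2}\frac{(-1)^{r-1}}r\sum_{k_1+\dots+k_r=k}\operatorname{tr}(\nabla^2u_{k_1}\cdots\nabla^2u_{k_r})-\frac12\sum_{k_1+k_2=k}\nabla u_{k_1}\cdot\nabla u_{k_2}\\&-\sum_{r\ge1}\frac1{r!}\sum_{k_1+\dots+k_r=k-1}\nabla^rg\,[\nabla u_{k_1},\dots,\nabla u_{k_r}].\end{aligned}\tag{2}$$
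All $k_i$ are positive. Nothing guarantees that $\sum_ku_k$ converges when $M$ is large, but a reweighted sum always does.

**Proposition 3.3 (Expansion).** *There are explicit weights $w_{k,m}\in[0,1]$, depending only on $k,m,M$, such that under Assumption 3.1,*
$$\Big\|\nabla u-\sum_{k=1}^mw_{k,m}\nabla u_k\Big\|_\infty\le Ce^{-cm}\qquad\text{for all }m\ge1 .$$

We show that the solution extends holomorphically in $t$ to a neighborhood of $[0,1]$ whose width does not depend on $d$. The weights then come from Barvinok's interpolation method for partition functions [1]. Both propositions are proved in Appendices A–C.

### 3.3 Dimension-Free Evaluation of the OT Map

**Theorem 3.4 (Sampling Formula).** *Given $d,M,\varepsilon$, there are $N\le\varepsilon^{-C}$, $K\le C\log(1/\varepsilon)$ and a random formula*
$$\hat u(x)=\sum_{i=1}^N\xi_i\prod_{j=1}^KA_{ij}(x).\tag{3}$$
*Each $A_{ij}$ is either $1$ or a linear combination of at most $N$ terms $f(\alpha x+b)$ and $g(\alpha x+b)$, with $\alpha\in[0,1]$ and $b\in\mathbb R^d$. The joint law of all coefficients and shifts does not depend on $f$ or $g$. Under Assumption 3.1,*
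$$\sup_{x\in\mathbb R^d}\ \mathbb E\,|x+\nabla\hat u(x)-T(x)|^2\le\varepsilon^2 .$$

**Corollary 3.5 (Complexity).** *Under Assumption 3.1, a randomized algorithm given $M$, $\varepsilon$ and $x$ returns $T(x)$ and $T^{-1}(x)$ with mean squared error at most $\varepsilon^2$. It makes at most $\varepsilon^{-C}$ calls to $f,g,\nabla f,\nabla g$ and performs at most $d\,\varepsilon^{-C}$ further operations.*

Here real arithmetic, elementary functions and scalar uniform or Gaussian draws have unit cost. Almost surely, $\nabla f$ is requested only where it exists. Since $T^{-1}$ is covered, either marginal may be the rough one. In particular, the corollary applies to the Brenier map from $\gamma$ to every log-Lipschitz perturbation of $\gamma$.

**Proof ideas of Theorem 3.4** By Proposition 3.3, only orders $k\lesssim\log(1/\varepsilon)$ matter. Each $u_k$ is a sum over trees, which we sample as in branching methods [10, 18]. The difficulty is that a vertex may cost only a constant factor on average. A factor $d$ per vertex would give $d^{\log(1/\varepsilon)}$, and even a factor $\log(1/\varepsilon)$ would destroy polynomiality.

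To avoid the first loss, we never estimate a Hessian as a matrix. We regard it as a kernel on $L^2(\gamma)$, in the spirit of Hutchinson's trace estimator [11], and approximate that kernel using correlated function values. To avoid the second, we split the time integrals into dyadic scales and show that only polynomially many assignments of scales to vertices matter. The proof is in Appendix D.

### 3.4 Approximation and Estimation Error of Neural OT Estimators

As in [16], let $\mathcal F(D,W,\kappa)$ be the class of tanh networks with $D$ affine layers, hidden widths at most $W$, and parameters bounded by $\kappa\ge1$.

**Theorem 3.6 (Approximation).** *Suppose that Assumption 3.1 holds and $f,g\in\mathcal F(D_0,W_0,\kappa_0)$.*

*(a) Some tanh network $\psi$ of width at most $W_0\varepsilon^{-C}$ and depth at most $D_0+C\log(1/\varepsilon)$ satisfies $\|\mathrm{id}+\nabla\psi-T\|_{L^2(\mu)}\le\varepsilon$.*

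*(b) Let $R\ge1$ and $Q=dR/\varepsilon$. There are $D\le D_0+C\log Q$, $W\le W_0Q^C$ and $\kappa\le\kappa_0\exp(Q^C)$, not otherwise depending on $f,g$, such that*
$$\inf_{\psi\in\mathcal F(D,W,\kappa)}\|\psi-u\|_{L^\infty(B_R)}\le\varepsilon .$$

Part (b) bounds the approximation term of [16] for the candidates $|x|^2/2+\psi$. The stability inequality of [16] also needs an upper bound on the curvature of each candidate. We enforce one by passing to the envelope
$$\bar\psi(x)=\inf_{|p|\le\beta R+2M}\ \sup_{|z|\le R}\Big\{\psi(z)+p\cdot(x-z)+\tfrac\beta2(|x|^2-|z|^2)\Big\},\qquad\phi_\psi=\tfrac12|x|^2+\bar\psi .$$

Let $\mu_n,\nu_n$ be the empirical measures of two independent samples of size $n$, and set $R=\sqrt d+2\sqrt{\log n}+2M+1$. Let $\psi_n$ minimize
$$\int\phi_\psi\,d\mu_n+\int(\phi_\psi)_R^*\,d\nu_n$$
over the class in Theorem 3.6(b) at accuracy $c\varepsilon$. Define $\hat T(x)$ as $x$ plus the projection of $\nabla\bar\psi_n(x)$ onto $B_{2M}$.

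**Theorem 3.7 (Estimation).** *Suppose that the unknown $f,g$ satisfy the assumptions of Theorem 3.6. Then*
$$\mathbb E\|\hat T-T\|^2_{L^2(\mu)}\le\varepsilon\qquad\text{whenever}\qquad n\ge\big(d\,D_0W_0\log(2\kappa_0)/\varepsilon\big)^C .$$

Both theorems are proved in Appendix E.

**Remark 3.8 (On the assumptions).** For fixed $M$, the relative entropy of $\mu$ with respect to $\gamma$ is bounded independently of $d$. Multimodal measures and unbounded density ratios are allowed. A product of $d$ copies of a fixed non-Gaussian law is not. Analyticity of $g$ is needed because $g$ is composed with the unknown in (1), whereas $f$ enters linearly.

## 4 Conclusion

Between a log-Lipschitz and an analytic perturbation of the Gaussian, the Brenier map can be evaluated with a number of density queries that is polynomial in $1/\varepsilon$ and independent of the dimension. This gives a condition on the distributions under which neural OT estimators have polynomial size and sample complexity. We leave open whether the exponent can be made independent of $M$, and whether both perturbations may be merely Lipschitz.

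## A Linear Estimates

Let $h$ be scalar or tensor valued, $B$ invertible, $\alpha>0$ and $k\ge1$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give
$$|\nabla_x^k\,\mathbb Eh(\alpha x+BZ)|\le\sqrt{k!}\,(\alpha\|B^{-1}\|_{op})^k\operatorname{sd}h(\alpha x+BZ).\tag{A.1}$$

Let $\chi(r)=\sqrt r+r$ and $0<\rho\le1$. For scalar $h$, set
$$[h]_\rho=\sup_{x\ne y}\frac{|h(x)-h(y)|}{\chi(|x-y|/\rho)} .$$
Let $\mathcal Y$ be the Banach space of complex functions, modulo constants, with $[h]_1<\infty$. Note that $[h]_\rho\le[h]_1\le[h]_\rho/\rho$. If $Y$ is Gaussian with covariance $\preceq r^2I$, then
$$\operatorname{sd}h(Y)\lesssim[h]_\rho\,\chi(r/\rho).\tag{A.2}$$
Indeed, a real $h$ is within $[h]_\rho\sqrt{r/\rho}$ of its inf-convolution with slope $[h]_\rho\chi(r/\rho)/r$. The Gaussian Poincaré inequality applies to the latter.

For $w\in C^2$, let $\|w\|_\rho=m_1+m_2+m_3$, where
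$$m_1=\frac{\|\nabla w\|_\infty}\rho,\qquad m_2=\|\nabla^2w\|_\infty,\qquad m_3=\sup_{x\ne y}\frac{|\nabla^2w(x)-\nabla^2w(y)|}{\sqrt{|x-y|/\rho}} .$$

Inequality (A.2) is for scalar functions, so matrix fields need a stronger seminorm. Let $\{F\}_\rho$ be the least constant such that
$$\|F(Y)-F(Y')\|_{L^2}\le\{F\}_\rho\sqrt{r/\rho}$$
whenever $r\le\rho$ and $Y,Y'$ are independent Gaussians with a common covariance $\preceq r^2I$ and $|\mathbb EY-\mathbb EY'|\le r$. Zero covariance is allowed, so this includes a Hölder bound. From the definition and the Poincaré inequality,
$$\{F\}_\rho\le\sqrt\rho\,\{F\}_1,\qquad\{F\}_\rho\lesssim\rho\,\|\nabla F\|_\infty.\tag{A.3}$$

The first lemma is a Schauder estimate of a type known in infinite dimensions [20].

**Lemma A.1.** *For $h\in\mathcal Y$, we have $-L\mathcal Rh=h$ modulo constants, and $\|\mathcal Rh\|_1+\{\nabla^2\mathcal Rh\}_1\lesssim[h]_1$.*

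*Proof.* By (A.1) and (A.2), $\|\nabla^kP_sh\|_\infty\lesssim e^{-ks}\vartheta_s^{1/2-k}[h]_1$ for $k=1,2,3$. This is integrable for $k=1,2$, which gives the identity and the bounds on $m_1,m_2$. For $r\le1$, split $\nabla^2\mathcal Rh$ at $s=r^2$. The first part is bounded by $C\sqrt r\,[h]_1$. The second has gradient bounded by $Cr^{-1/2}[h]_1$. The remaining bounds follow. ∎

**Lemma A.2.** *Let $\mathcal L=a:\nabla^2-(x+b)\cdot\nabla$ have real coefficients with*
$$cI\preceq a\preceq CI,\qquad\{a\}_\rho+\|b\|_\infty+\operatorname{Lip}b\le C,\qquad\|a-I\|_\infty\le CK_0,$$
*where $K_0\ge1$. For $\lambda\ge0$ and $q\in\mathcal Y$, there is a unique $w\in\mathcal{RY}$ with $(\lambda-\mathcal L)w=q$ in $\mathcal Y$. Moreover:*

*(i) $\|w\|_1\le C(M,\rho,K_0)\,[q]_1$.*

*(ii) If $\lambda=\Lambda\rho^{-2}$ for a suitable $\Lambda=\Lambda(M)$, then $\|w\|_\rho\lesssim[q]_\rho$ and $[Lw]_\rho\lesssim K_0[q]_\rho$.*

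*Proof.* We first prove the estimates for a given $w\in\mathcal{RY}$, which we may take to be real.

*Step 1: freezing the coefficients.* Fix $x_0$. By Peano's theorem, we can solve
$$\dot\Sigma_s=2a_s-2\Sigma_s,\qquad\Sigma_0=0,\qquad a_s=\mathbb E\,a(e^{-s}x_0+\Sigma_s^{1/2}Z).$$
Then $\Sigma_s\asymp sI$ for $s\le1$. Put $Y_s^x=e^{-s}x+\Sigma_s^{1/2}Z$ and $\delta=\theta\rho^2$, with $\theta$ small. Itô's formula for the generator $a_s:\nabla^2-x\cdot\nabla$ gives
$$w(x)=e^{-\lambda\delta}\,\mathbb Ew(Y_\delta^x)+\int_0^\delta e^{-\lambda s}\,\mathbb EF_s(Y_s^x)\,ds,\tag{A.4}$$
where $F_s=q-b\cdot\nabla w-(a_s-a):\nabla^2w$.

Let $|x-x_0|\le r\le\rho$. The matrix $a_s-a(Y_s^x)$ is the sum of a centered matrix with $L^2$ norm $\lesssim(s/\rho^2)^{1/4}$ and a constant matrix with norm $\lesssim\sqrt{r/\rho}$. The centered part contributes at most $C(s/\rho^2)^{1/4}m_2$ to the standard deviation of $F_s(Y_s^x)$. Applying (A.2) to the other terms gives
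$$\operatorname{sd}F_s(Y_s^x)\lesssim(s/\rho^2)^{1/4}E_r,\qquad E_r=[q]_\rho+m_1+m_2+\sqrt{r/\rho}\;m_3 .$$

Differentiate (A.4) twice at $x_0$ and use (A.1). As $x_0$ is arbitrary,
$$m_2\lesssim\theta^{-1/2}m_1+\theta^{1/4}E_0 .$$
Fix $\theta$ small enough to absorb $m_2$ on the right.

Next let $r=|x_1-x_0|\le\sqrt\delta$. Use (A.1) with $k=2$ for $s<r^2$, and with $k=3$ along the segment $[x_0,x_1]$ for the rest of (A.4). This gives
$$|\nabla^2w(x_1)-\nabla^2w(x_0)|\lesssim\sqrt{r/\rho}\;E_r .$$
For small $r/\rho$, the term containing $m_3$ can be absorbed. For larger $r$, use the bound $2m_2$. Hence
$$m_2+m_3\lesssim[q]_\rho+m_1.\tag{A.5}$$

*Step 2: proof of (ii).* Differentiating (A.4) once and using (A.5) gives
$$m_1\le e^{-\Lambda\theta}m_1+C\Lambda^{-3/4}([q]_\rho+m_1).$$
For large $\Lambda$, this yields $\|w\|_\rho\lesssim[q]_\rho$. The second bound follows from
$$Lw=\lambda w-q-(a-I):\nabla^2w+b\cdot\nabla w.\tag{A.6}$$

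*Step 3: proof of (i).* By (A.5), it suffices to bound $\nabla w$. We use reflection coupling in its analytic form [14, 17, 19]. Let $2c_0$ be the lower ellipticity constant and $\sigma=(a-c_0I)^{1/2}$. The square root is Lipschitz for $|\cdot|$ on matrices $\succeq c_0I$. Hence
$$|\sigma(x)-\sigma(y)|^2\le C_1|x-y|$$
for some $C_1=C_1(M,\rho,K_0)\ge2\|b\|_\infty$. Define $\Phi(0)=0$ and $\Phi'(r)=2+Ae^{-(2C_1+1)r/(4c_0)}$. For large $A$,
$$4c_0\Phi''+(2C_1-r)\Phi'\le-(1+r)\qquad\text{for all }r>0 .$$

Suppose that $w(x)-w(y)>J\Phi(|x-y|)$ somewhere, with $J>2[q]_1$. For small $\eta>0$, the function
$$w(x)-w(y)-J\Phi(|x-y|)-\eta(|x|^2+|y|^2)$$
has a positive maximum. At a maximum point, write $x-y=re$ with $|e|=1$, and apply the degenerate elliptic operator
$$\mathcal L_x+\mathcal L_y+2\sum_{i,j}\big(\sigma(x)\sigma(y)+c_0(I-2ee^\top)\big)_{ij}\,\partial_{x_i}\partial_{y_j}.$$
Its value on $\Phi(|x-y|)$ is at most $4c_0\Phi''+(2C_1-r)\Phi'$. Its value on $w(x)-w(y)$ is at least $-2[q]_1(1+r)$, because $w(x)>w(y)$ and $\lambda\ge0$. Also, $\mathcal L|x|^2$ is bounded above. Thus $0\ge J-2[q]_1-O(\eta)$, a contradiction for small $\eta$. Therefore $\|\nabla w\|_\infty\le2\Phi'(0)[q]_1$.

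*Step 4: existence.* For $0\le t\le1$, the operators $(t(\lambda-\mathcal L)-(1-t)L)\mathcal R$ are bounded on $\mathcal Y$. They are uniformly bounded below by (i) and (A.6), and equal the identity at $t=0$. The method of continuity [8, Theorem 5.2] shows that they are all invertible. ∎

## B A Priori Estimates

In this appendix we assume in addition that $f$ has bounded derivatives of every positive order. No estimate will depend on these extra bounds.

Call a real $u\in\mathcal{RY}$ *admissible* if it solves (1) and $H=I+\nabla^2u$ is bounded below by some positive multiple of $I$. Then $T=\mathrm{id}+\nabla u$ is the Brenier map. Interior Schauder estimates on unit balls [8] show that $u$ is smooth and that $\nabla^3u$ grows at most linearly, with constants that may depend on $d$ and $u$. Put
$$a=H^{-1},\qquad\mathcal L=a:\nabla^2-(T+\nabla g\circ T)\cdot\nabla .$$

We use the following maximum principle. If $\Psi\in C^2$ has polynomial growth and $\mathcal L\Psi$ has a positive lower bound on $\{\Psi>\Psi_0\}$, then $\Psi\le\Psi_0$. To see this, maximize $\Psi-\eta(1+|x|^2)^k$ for large $k$, note that $\mathcal L(1+|x|^2)^k$ is bounded above, and let $\eta\to0$.

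**Lemma B.1.** *An admissible $u$ satisfies $\|\nabla u\|_\infty\le2M$ and $\beta^{-1}I\preceq H\preceq\beta I$, with $\beta=\beta(M)$.*

*Proof.* Differentiating (1) gives
$$\mathcal L\nabla u=\nabla u+\nabla g\circ T-\nabla f.\tag{B.1}$$
The maximum principle, applied to each directional derivative, gives the first bound.

Let $\Gamma(s)=s-1-\log s$. The function $z\mapsto\Gamma(1/(1+z))$ is increasing, unbounded, and comparable to $z^2$ near $0$. We can therefore choose $A$ so large that
$$\Gamma\big(1/(1+A\sqrt p)\big)>3Mp\qquad\text{for }0<p\le6M .$$
For $0\le p\le6M$, define $p(r)$ by $r=pe^{2A\sqrt p}/\beta$, with $\beta$ so large that $dr/dp\le1/6$. On this range, $rp'/p=1/(1+A\sqrt p)$ and $6r\le p\le\beta r$. Extend $p$ affinely as a $C^1$ function. Beyond this range, $p-r\ge5M$. Let $\Omega(r)=\int_0^rp$. We claim that
$$B(x,h):=\varphi(x+h)-\varphi(x)-h\cdot\nabla\varphi(x)\le\Omega(|h|).$$

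Suppose not, and maximize $B(x,h)-\Omega(|h|)-\eta|x|^2$. Write $h=re$ with $|e|=1$. Since $B\le r^2/2+4Mr$, the maximizers have $r$ in a compact subset of $(0,\infty)$, and $\eta x\to0$, as $\eta\to0$. With $H'=H(x+h)$, the first- and second-order conditions give
$$T(x+h)-T(x)=pe,\qquad e\cdot He=p/r+o(1),\qquad e\cdot H'e\le p',\qquad\mathcal L_xB\le o(1).$$
In particular, one of the eigenvalues $s_i>0$ of $aH'$ is at most $rp'/p+o(1)$.

Let $V_\mu=|\cdot|^2/2+f$ and $V_\nu=|\cdot|^2/2+g$. Write $V(z'|z)=V(z')-V(z)-\nabla V(z)\cdot(z'-z)$. Equation (1) at $x$ and $x+h$, together with (B.1), gives
$$\begin{aligned}\mathcal L_xB&=\sum_i\Gamma(s_i)+V_\nu\big(T(x+h)\,|\,T(x)\big)-V_\mu(x+h\,|\,x)\\&\ge\sum_i\Gamma(s_i)+(p+r)\Big(\frac{p-r}2-2M\Big).\end{aligned}$$
Pass to a subsequence along which $r$ converges. If the limit has $p\ge6M$, the last term has a positive limit. Otherwise that term is at least $-3Mp$, and the choice of $A$ makes the lower limit of the sum positive. Both cases contradict $\mathcal L_xB\le o(1)$.

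The claim gives $H\preceq\beta I$ on letting $h\to0$. The same argument for the conjugate $\varphi^*$ gives $a\preceq\beta I$. ∎

**Lemma B.2.** *Let $g=0$, and let $u$ be a smooth solution of (1), for any smooth $f$, with $cI\preceq H\preceq CI$. Set*
$$J=\operatorname{tr}(H+a-2I),\qquad S=\sum a_{ip}a_{jq}a_{kr}\varphi_{ijk}\varphi_{pqr}.$$
*Then $J\asymp|\nabla^2u|^2$, $S\asymp|\nabla^3u|^2$, and*
$$\begin{aligned}\mathcal L|\nabla u|^2&\ge2J-\tfrac12|\nabla f|^2,\\ \mathcal LJ&\ge2S-C|\nabla^2u|\,|\nabla^2f|,\\ \mathcal LS&\ge-C|\nabla^2f|\,S-C|\nabla^3f|\sqrt S .\end{aligned}$$

*Proof.* The equivalences follow from the bounds on $H$, and the first inequality follows from (B.1).

Let $V=V_\mu$. Let $t_{ijk}$ be $\nabla^3\varphi$ with $a^{1/2}$ applied to each index, and let $G_{ij}=\sum_{k,l}t_{ikl}t_{jkl}$. Then $G\succeq0$ and $\operatorname{tr}G=S$. Differentiating (1) twice gives
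$$\mathcal LH=H^{1/2}GH^{1/2}+H^2-\nabla^2V,\qquad\mathcal La=a^{1/2}Ga^{1/2}+a\nabla^2V\,a-I .$$
Hence $\mathcal LJ=(H+a):G+|H-a|^2+(a^2-I):\nabla^2f$, which gives the second inequality.

The third is Calabi's computation [3, 15]. Change variables linearly so that $H=I$ at the point considered. This leaves $S$ unchanged, changes other norms by bounded factors, and turns $|\nabla\varphi|^2$ into $\nabla\varphi\cdot A_0\nabla\varphi$ with $A_0\succ0$. Summing over repeated indices, a third differentiation gives
$$\mathcal L\varphi_{ijk}=\sum_{\text{cyclic in }ijk}\big(\varphi_{klm}\varphi_{ijlm}+(A_0)_{kl}\varphi_{ijl}\big)-2\varphi_{ilm}\varphi_{jmn}\varphi_{knl}-V_{ijk}.$$
Let $X_{ijkl}=\varphi_{ijm}\varphi_{klm}$, and let $X',X''$ come from the other two pairings of the four indices. These three tensors have norm $|G|$. They have a common inner product $e_1$ with $\nabla^4\varphi$, and a common inner product $e_2\le|G|^2$ with each other. The product rule gives
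$$\mathcal LS=2|\nabla^4\varphi|^2-6e_1+2e_2+3|G|^2+3(A_0+\nabla^2V):G-2\varphi_{ijk}V_{ijk}.$$
The first four terms equal
$$2\big|\nabla^4\varphi-\tfrac12(X+X'+X'')\big|^2+\tfrac32|G|^2-e_2\ge0 .$$
Both $A_0$ and the quadratic part of $V$ contribute nonnegative terms. What remains gives the stated bound. ∎

**Lemma B.3.** *There is $\rho_0=\rho_0(M)>0$ such that every admissible $u$ satisfies $\{\nabla^2u\}_{\rho_0}\le1$ and $\|\nabla^2u\|_\infty\le C$.*

*Proof.* Put $K_0=1+\|\nabla^2u\|_\infty$. We show that, if $\rho_0$ is small enough and $\rho\le\rho_0$, then
$$\{\nabla^2u\}_\rho\le1\quad\Longrightarrow\quad K_0\lesssim\rho^{-1/3}\ \text{ and }\ \{\nabla^2u\}_{2\rho}\le1.\tag{B.2}$$
By Lemma A.1 and (A.3), the hypothesis holds for all sufficiently small $\rho$. The lemma then follows by repeated doubling.

*Step 1: a nearby solution with smooth data.* By Lemma B.1, $F=f-g\circ T$ is $C$-Lipschitz. The operator $\mathcal L_0=a:\nabla^2-T\cdot\nabla$ satisfies the hypotheses of Lemma A.2. Take $\lambda=\Lambda\rho^{-2}$ and $\tau=c\rho^2/K_0$. We seek $w$ such that $\tilde u=u+w$ solves (1) with data $(\tilde f,0)$, where $\tilde f=-\lambda P_\tau w$. This is the equation
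$$(\lambda-\mathcal L_0)w=-F+\mathcal Q(w)+\lambda(w-P_\tau w),\tag{B.3}$$
where
$$\mathcal Q(w)=\sum_{r\ge2}\frac{(-1)^{r-1}}r\operatorname{tr}\big((a\nabla^2w)^r\big)-\tfrac12\nabla w\cdot\nabla w .$$

Take $q=(\lambda-\mathcal L_0)w$ as the unknown, and bound the three terms on the right of (B.3).

- We have $[F]_\rho\lesssim\rho$.
- Since $|\operatorname{tr}(A_1\cdots A_r)|\le\prod|A_i|$ for $r\ge2$, the $r$-linear part of $\mathcal Q$ has norm at most $C^r$ from $\|\cdot\|_\rho$ to $[\cdot]_\rho$. This uses only the operator norm of $a$ and its Hölder bound at distances up to $\rho$, so $K_0$ does not enter.
- Since $w-P_\tau w=-\int_0^\tau P_sLw\,ds$, Lemma A.2(ii) gives $\lambda[w-P_\tau w]_\rho\le C\lambda\tau K_0[q]_\rho\le[q]_\rho/4$ when $c$ is small.

For small $\rho_0$, the contraction principle gives a real solution with $\|w\|_\rho\lesssim\rho$ and $[Lw]_\rho\lesssim K_0\rho$. Thus $\tilde u$ has bounded gradient, ellipticity constants depending only on $M$, and $1+\|\nabla^2\tilde u\|_\infty\asymp K_0$. By (A.1),
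$$\|\nabla\tilde f\|_\infty\lesssim1,\qquad\|\nabla^2\tilde f\|_\infty\lesssim\rho^{-1},\qquad\|\nabla^3\tilde f\|_\infty\lesssim K_0^{1/2}\rho^{-2}.$$
Also $[Lw]_1\lesssim K_0$, so Lemma A.1 and (A.3) give $\{\nabla^2w\}_{2\rho}\lesssim K_0\sqrt\rho$.

*Step 2: estimates for $\tilde u$.* Apply Lemma B.2 to $\tilde u$, with its own $\mathcal L$, $J$ and $S$. All derivatives of $\tilde f$ of positive order are bounded, so the maximum principle is available. For $A\ge1$,
$$\mathcal L(J+A|\nabla\tilde u|^2)\ge2AJ-CA-CK_0/\rho .$$
Hence $\sup J\lesssim A+K_0/(A\rho)$. Taking $A=\sqrt{K_0/\rho}$ gives $K_0^2\lesssim\sqrt{K_0/\rho}$, that is, $K_0\lesssim\rho^{-1/3}$.

It follows that $J\lesssim\rho^{-2/3}$ and
$$\mathcal LJ\ge2S-C\rho^{-4/3},\qquad\mathcal LS\ge-CS/\rho-C\rho^{-13/6}\sqrt S .$$
Take $A=\rho^{-11/9}$. For small $\rho_0$,
$$\mathcal L(S+AJ)\ge AS-C\rho^{-13/3}/A-CA\rho^{-4/3}.$$
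The maximum principle gives
$$\sup S\lesssim A\rho^{-2/3}+A^{-2}\rho^{-13/3}+\rho^{-4/3}\lesssim\rho^{-17/9}.$$
By (A.3),
$$\{\nabla^2u\}_{2\rho}\lesssim\rho\sup\sqrt S+K_0\sqrt\rho\lesssim\rho^{1/18}.$$
This proves (B.2) when $\rho_0$ is small. ∎

## C Proofs of Propositions 3.2 and 3.3

First keep the extra smoothness of $f$. For $t\in[0,1]$, the pair $(tf,tg)$ satisfies Assumption 3.1. Suppose that it has an admissible solution $u$ at $t=t_0$, with linearized operator $\mathcal L$. Then $u+w$ solves the equation at $t_0+z$ if
$$-\mathcal Lw=zf-z\sum_{r\ge0}G_r(w)-t_0\sum_{r\ge2}G_r(w)+\mathcal Q(w),\tag{C.1}$$
where $G_r(w)=\nabla^rg(T)[\nabla w,\dots,\nabla w]/r!$.

By Assumption 3.1 and Lemmas B.1 and B.3, the $r$-linear terms in (C.1) have norm at most $C^{r+1}$ from $\|\cdot\|_1$ to $[\cdot]_1$. By Lemma A.2(i), the inverse of $\mathcal L$ has norm at most $C$ in the opposite direction. The contraction principle therefore solves (C.1) for complex $|z|<\delta$, where $\delta=\delta(M)>0$. The solution is holomorphic in $z$, is real for real $z$, and satisfies $\|w\|_1\lesssim|z|$. For small $\delta$, the real solutions are admissible.

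Starting from $u=0$ at $t=0$, we obtain admissible solutions on all of $[0,1]$. The local extensions agree on overlaps, by uniqueness of the Brenier map and the identity theorem. So there is a holomorphic map $t\mapsto U(t)$ on the $\delta$-neighborhood of $[0,1]$ with $\|U(t)\|_1\le C$ and $U(1)=u$. Comparing powers of $t$ shows that its Taylor coefficients at $0$ are the $u_k$ of (2).

Following [1], put $\delta'=\delta/2$ and
$$\theta(z)=-\delta'\log\big(1-(1-e^{-1/\delta'})z\big),\qquad r_*=\frac{1-e^{-1-1/\delta'}}{1-e^{-1/\delta'}}>1 .$$
For $|z|\le r_*$, we have $\operatorname{Re}\theta\in[-\delta',1+\delta']$ and $|\operatorname{Im}\theta|\le\pi\delta'/2$. Hence $U\circ\theta$ is bounded and holomorphic on this disc. Also $\theta(0)=0$, $\theta(1)=1$, and the Taylor coefficients of $\theta$ are nonnegative.

Let $w_{k,m}$ be the sum of the coefficients of $z^0,\dots,z^m$ in $\theta(z)^k$. Then $w_{k,m}\in[0,1]$, and $\sum_{k\le m}w_{k,m}u_k$ is the degree-$m$ Taylor polynomial of $U\circ\theta$ evaluated at $1$. Cauchy's estimate gives
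$$\Big\|u-\sum_{k\le m}w_{k,m}u_k\Big\|_1\le Cr_*^{-m}.\tag{C.2}$$

For a general Lipschitz $f$, its mollifications are $M$-Lipschitz and converge to $f$ in $\mathcal Y$. Each $u_k$ depends continuously on $f\in\mathcal Y$. So (C.2) shows that the corresponding solutions are Cauchy for $\|\cdot\|_1$. The limit solves (1) and inherits (C.2) and the bounds of Appendix B. It is therefore the Brenier solution, which proves both propositions. ∎

## D Proofs of Theorem 3.4 and Corollary 3.5

### D.1 Derivatives as kernels

Identify a vector $v$ with the function $\zeta\mapsto v\cdot\zeta$, and a matrix $A$ with $(\zeta_1,\zeta_2)\mapsto\zeta_1\cdot A\zeta_2$. These are isometries into $L^2(\gamma^{\otimes p})$, with $p=1$ and $p=2$ respectively. The three operations in (2) extend to arbitrary square-integrable kernels as
$$\mathbb E\prod_{i=1}^rK_i(\zeta_i,\zeta_{i+1}),\qquad\mathbb E\,K_1(\zeta)K_2(\zeta),\qquad\mathbb E\Big[\Gamma_r(x)\prod_{i=1}^rK_i(\zeta_i)\Big].\tag{D.1}$$
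Here $\zeta_{r+1}=\zeta_1$ and $\Gamma_r(x)=\nabla^rg(x)[\zeta_1,\dots,\zeta_r]/r!$.

The first expression is the trace of a product of $r\ge2$ Hilbert–Schmidt operators, so it is bounded by $\prod\|K_i\|_{L^2}$. The same bound holds for the second. The third, and its gradient in $x$ for fixed kernels, are bounded by $C^r\prod\|K_i\|_{L^2}$.

For $G\in L^2(\gamma)$, $p\in\{1,2\}$ and $0<s\le1/2$, define
$$K_s^pG(\zeta_1,\dots,\zeta_p)=s^{-p}\,\mathbb E_{\sigma,Z}\Big[\sigma_1\cdots\sigma_p\;G\Big(\sqrt{1-ps^2}\,Z+s\sum_i\sigma_i\zeta_i\Big)\Big],$$
where the $\sigma_i$ are independent uniform signs.

**Lemma D.1.** $\|K_s^pG-\mathbb E\nabla^pG(Z)\|_{L^2(\gamma^{\otimes p})}\le4s^2\operatorname{sd}G(Z)$.

*Proof.* Let $G=\sum_nG_n$ be the Hermite expansion. By Mehler's formula, averaging over $Z$ turns $G(\cdots)$ into
$$\sum_n(s\sqrt p)^n\,G_n\Big(p^{-1/2}\sum_i\sigma_i\zeta_i\Big).$$
Averaging against the signs removes the terms $n<p$ and $n=p+1$. The term $n=p$ gives exactly $\mathbb E\nabla^pG$. For fixed signs, the terms $n\ge p+2$ are orthogonal. They contribute at most $s^{-p}(s\sqrt p)^{p+2}\operatorname{sd}G$. ∎

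Put $s_\ell=2^{-\ell-1}$, $\Delta_0^p=K_{s_0}^p$, and $\Delta_\ell^p=K_{s_\ell}^p-K_{s_{\ell-1}}^p$ for $\ell\ge1$. Then $\|\Delta_\ell^pG\|_{L^2}\lesssim4^{-\ell}\operatorname{sd}G$.

Let $I_0=[1,\infty)$ and $I_j=[4^{-j},4^{1-j})$ for $j\ge1$. On $I_j$ we have $\vartheta_\tau\asymp2^{-j}$, and $\int_{I_j}(e^{-\tau}/\vartheta_\tau)^p\,d\tau\lesssim1$. Define the kernel-valued function
$$\mathcal D^p_{j,\ell}h(x)=2\int_{I_j}\Big(\frac{e^{-\tau}}{\vartheta_\tau}\Big)^p\,\Delta_\ell^p\big[z\mapsto P_\tau h(e^{-\tau}x+\vartheta_\tau z)\big]\,d\tau .$$
Since $P_{2\tau}=P_\tau P_\tau$, Lemma D.1 and (A.2) give
$$\nabla^p\mathcal Rh=\sum_{j,\ell\ge0}\mathcal D^p_{j,\ell}h\qquad(h\in\mathcal Y),\tag{D.2}$$
with absolute and uniform convergence.

For Lipschitz $h$, put $|h|_j=\min(\|h\|_\infty,\,2^{-j}\operatorname{Lip}h)$. Measuring kernels in $L^2$, we have
$$\|\mathcal D^p_{j,\ell}h\|_\infty+2^{-j}\operatorname{Lip}(\mathcal D^p_{j,\ell}h)\le C4^{-\ell}|h|_j.\tag{D.3}$$
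The first term is bounded using the Poincaré inequality. The second is bounded using $\operatorname{Lip}(P_\tau h)\lesssim2^j|h|_j$ on $I_j$, which follows from (A.1).

### D.2 Only polynomially many terms matter

Iterating (2) writes $h_k$ as a sum over rooted ordered trees, with coefficients of modulus at most one. A leaf carries $f_0=f-g$. An internal vertex applies one of the operations (D.1) to the functions $\nabla^p\mathcal Rh_c$ of its children $c$. Call it a *$g$-vertex* if it uses the third operation. The numbers of leaves and $g$-vertices add up to $k$, and all other vertices have at least two children. So each tree has at most $2k$ vertices, and there are at most $C^k$ trees.

Give each non-root vertex $v$ a label $(j_v,\ell_v)$, and replace $\nabla^p\mathcal R$ at $v$ by $\mathcal D^p_{j_v,\ell_v}$. Let $h_v$ now denote the function produced at $v$ in this labeled tree. Let $b_v=C4^{-\ell_v}|h_v|_{j_v}$ be the bound in (D.3). If $v$ has $r\ge1$ children, then
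$$\|h_v\|_\infty\le C^r\prod_cb_c,\qquad\operatorname{Lip}h_v\le C^r\,2^{\max_cj_c}\prod_cb_c .$$

Set $\delta_v=j_v-\max_cj_c$, with the maximum equal to zero at a leaf. At every non-root vertex, including leaves,
$$b_v\le C^{r+1}\,2^{-\ell_v-(\delta_v)_+}\prod_cb_c .$$
By induction, the sum of the $\delta$'s over the subtree rooted at $v$ is at least $j_v\ge0$. Hence $\sum|\delta_v|\le2\sum(\delta_v)_+$. Define the *size* of a labeling as $n=\sum_v(\ell_v+|\delta_v|)$. For $k\ge2$ we obtain
$$\|h_{\rm root}\|_\infty\le C^k2^{-n/2}.$$

The pairs $(\ell_v,\delta_v)$ determine the labeling. Therefore the sum of $2^{-n/4}$ over all labelings is at most $C^k$. The same bounds apply to the $b_v$ on subtrees. Together with (D.2), they justify by induction the expansion of $h_k$ as an absolutely convergent sum over labeled trees.

Two facts follow for any $n_0$:

- There are at most $C^k2^{n_0}$ labeled trees of size at most $n_0$.
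- All other labeled trees together contribute at most $C^k2^{-n_0/4}$ to $h_k$ in the uniform norm.

By (A.1), $\|\nabla\mathcal Rh\|_\infty\lesssim\|h\|_\infty$. Stopping the outermost time integral at $\Theta\ge1$ changes the gradient by at most $C^ke^{-\Theta}$. Now choose $m$, and then $n_0$ and $\Theta$, as large multiples of $\log(1/\varepsilon)$. By Proposition 3.3, $\nabla u$ is uniformly within $\varepsilon$ of a sum of at most $\varepsilon^{-C}$ terms
$$\text{(coefficient)}\cdot\nabla\int_0^\Theta P_\tau h_{\rm root}\,d\tau.\tag{D.4}$$
The coefficients are known and have modulus at most one. The trees have $k\le m$ and size at most $n_0$.

### D.3 Sampling a term

Fix one of these labeled trees. Draw $\tau$ uniformly from $[0,\Theta]$, place the root at $e^{-\tau}x+\vartheta_\tau Z$, and record the weight $\Theta$.

Suppose that an internal vertex $v$ has been placed at $x_v$. Draw the vectors $\zeta_i$ required by (D.1). If $v$ is a $g$-vertex, record the factor $\Gamma_r(x_v)$. For each child $c$, draw independently:

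- a time $\tau\in I_{j_c}$, with density proportional to $(e^{-\tau}/\vartheta_\tau)^p$;
- one of the at most two values of $s$ occurring in $\Delta^p_{\ell_c}$;
- signs $\sigma_i$ and Gaussian vectors $Z,Z'$.

Place the child at
$$x_c=e^{-2\tau}x_v+e^{-\tau}\vartheta_\tau\Big(\sqrt{1-ps^2}\,Z+s\sum_i\sigma_i\zeta_i\Big)+\vartheta_\tau Z',$$
where the sum is over the $p$ vectors that (D.1) assigns to $c$. Record the corresponding importance weight. It is a multiple of $\sigma_1\cdots\sigma_p$ and has modulus at most $C4^{\ell_c}$.

If $c$ is a leaf, record the factor
$$f_0(x_c)-f_0(e^{-2\tau}x_v+\vartheta_{2\tau}Z'').$$
The subtracted term does not change the expectation, because the signs of this leaf have mean zero and occur in no other factor. For $k=1$, use the single factor $f_0(e^{-\tau}x+\vartheta_\tau Z)-f_0(\vartheta_\tau Z)$.

Given $x_v$ and the $\zeta_i$, the subtrees of the children are independent. By induction, the product of all weights and factors has expectation $\int_0^\Theta P_\tau h_{\rm root}(x)\,d\tau$, up to an additive constant. The product of the weights has modulus at most $\Theta C^k4^{n_0}\le\varepsilon^{-C}$.

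There are $k$ factors $A_1,\dots,A_k$. For $k\ge2$, we claim that
$$\sup_x\ \mathbb E\prod_{i=1}^k\big(A_i(x)^2+|\nabla A_i(x)|^2\big)\le C^k.\tag{D.5}$$
Every position has the form $\alpha x+b$ with $\alpha\le1$, so we may bound each gradient by the gradient in the factor's own position. Condition on all scalar draws.

Given $x_v$, a leaf factor is the difference of a $2M$-Lipschitz function at two vectors with the same Gaussian law. Its fourth moment is bounded by Gaussian concentration, and its gradient is bounded surely. By hypercontractivity, $\Gamma_r(x_v)$ and its gradient have conditional $L^4$ norms at most $C^r$.

Now argue by induction from the leaves. Given $x_v$, the conditional expectation of a child's part of the product in (D.5) is a nonnegative kernel in its $\zeta_i$. For a leaf, this kernel has bounded $L^2$ norm. For an internal child, it is uniformly bounded by the induction hypothesis. Apply the bounds following (D.1) to these kernels, with $\Gamma_r^2+|\nabla\Gamma_r|^2$ in place of $\Gamma_r$. A vertex with $r$ children costs a factor $C^r$, which proves (D.5).

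Choose one of the terms (D.4) uniformly, sample it as above, and multiply by its coefficient and by the number of terms. This gives a random function $\omega=\xi\prod_iA_i$ with $|\xi|\le\varepsilon^{-C}$ and, for all $x$,
$$|\nabla\mathbb E\omega(x)-\nabla u(x)|\le\varepsilon,\qquad\mathbb E|\nabla\omega(x)|^2\le\varepsilon^{-C},\qquad\mathbb E\omega(x)^2\le\varepsilon^{-C}(1+|x|^2).\tag{D.6}$$

Let $\zeta_*$ be one plus the largest norm of the $O(m)$ Gaussian vectors used. Then $\operatorname{Lip}\omega\le\varepsilon^{-C}\zeta_*^{Cm}$. Each argument of $f$ has a density, so $\omega$ is almost surely differentiable at any fixed $x$. Hence $\nabla\mathbb E\omega=\mathbb E\nabla\omega$.

### D.4 Completion of the proofs

Replace each $\Gamma_r(y)$ by the finite difference
$$\frac1{r!\,\eta^r}\sum_{e\in\{0,1\}^r}(-1)^{r-\sum e_i}\,g\Big(y+\eta\sum_ie_i\zeta_i\Big).$$
It has $2^r\le\varepsilon^{-C}$ terms, and it equals the average of $\Gamma_r(y+\eta\sum t_i\zeta_i)$ over $t\in[0,1]^r$. So the replacement changes $\omega$ and $\nabla\omega$ by at most $\eta\,\varepsilon^{-C}\zeta_*^{Cm}$. With $\eta=\exp(-C\log^2(d/\varepsilon))$, this is at most $\varepsilon$ in $L^2$.

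Average $\varepsilon^{-C}$ independent copies and rescale $\varepsilon$. By (D.6), this proves Theorem 3.4.

The labeled trees and the weights $w_{k,m}$ can be listed in $\varepsilon^{-C}$ operations. Each vector operation costs $O(d)$. This proves Corollary 3.5 for $T$.

For $T^{-1}(y)$, start at $x_0=y$ and iterate
$$x_{i+1}=x_i-\beta^{-1}\big(x_i+\nabla\hat u_i(x_i)-y\big),$$
using independent formulas $\hat u_i$ of accuracy $\varepsilon/(2\beta)$. By Proposition 3.2, the exact iteration contracts by the factor $1-\beta^{-2}$, and $|x_0-T^{-1}(y)|\le2M$. The root mean square error after $i$ steps is therefore at most $2M(1-\beta^{-2})^i+\varepsilon/2$. So $C\log(1/\varepsilon)$ steps suffice. ∎

## E Proofs of Theorems 3.6 and 3.7

We use the standard tanh multiplication unit [4]. Let
$$q_\eta(z)=\frac{\tanh(1+\eta z)+\tanh(1-\eta z)-2\tanh1}{\eta^2\tanh''(1)} .$$
Then $|q_\eta(z)-z^2|\lesssim\eta^2z^4$, and $q_\eta'(z)\to2z$ locally uniformly as $\eta\to0$. Since $4yz=(y+z)^2-(y-z)^2$, a product of $K$ numbers is approximated in $C^1$ on compact sets by a network of width $O(K)$ and depth $\lceil\log_2K\rceil$.

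**Proof of Theorem 3.6(a).** By Fubini's theorem, some realization of (3) at accuracy $\varepsilon/2$ has gradient error at most $\varepsilon/2$ in $L^2(\mu)$. Its factors are computed by $\varepsilon^{-C}$ parallel copies of the networks for $f$ and $g$, with the maps $x\mapsto\alpha x+b$ absorbed into their first layers. These factors are bounded and have bounded gradients. Replacing the products by multiplication units with small enough $\eta$ proves the claim. ∎

**Proof of Theorem 3.6(b).** Use (D.6) at accuracy $\varepsilon/(8R)$. On $B_R$,
$$|\mathbb E\omega(x)-\mathbb E\omega(0)-u(x)|\le\varepsilon/8,\qquad\mathbb E\omega(x)^2\le Q^C .$$
Since $|A\tanh(z/A)-z|\le z^2/A$, replacing $\omega$ by $A\tanh(\omega/A)$ changes its mean by at most $\varepsilon/8$, for some $A\le Q^C$.

Average $N=\lceil Q^{C'}\rceil$ independent clipped copies. With probability at least $3/4$, all Gaussian vectors involved have norm at most $C\sqrt{dmN}$. On that event, the average has Lipschitz constant at most $\exp(C(1+C')\log^2Q)$. It is then enough to control the average on a fixed net of $B_R$ of log-cardinality at most $C(1+C')\,d\log^2Q$. For large $C'$, Hoeffding's inequality and a union bound give error at most $\varepsilon/8$ on the net, with probability at least $3/4$. Hence some realization, minus the constant $\mathbb E\omega(0)$, is within $\varepsilon/2$ of $u$ on $B_R$.

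For this realization, all factors and partial products are bounded on $B_R$ by $\exp(C\log^2Q)$. Finite differences and multiplication units with step $\exp(-Q^C)$ therefore add an error of at most $\varepsilon/2$. The clipping is one more tanh layer. Padding products with ones gives a common depth, and the resulting network has the stated width and parameter bound. ∎

**Proof of Theorem 3.7.** The argument follows the stability and oracle inequalities of [16]. The envelope has three properties.

1. The function $\bar\psi-\beta|x|^2/2$ is concave and $(\beta R+2M)$-Lipschitz.
2. We have $\|\bar\psi_1-\bar\psi_2\|_\infty\le\|\psi_1-\psi_2\|_{L^\infty(B_R)}$.
3. We have $\bar u=u$ on $B_R$. For one inequality take $z=x$, and for the other take $p=\nabla u(x)-\beta x$.

For $|x|\le R-1$, define
$$e_\psi(x)=\phi_\psi(x)+(\phi_\psi)^*_R(T(x))-x\cdot T(x).$$
At a point of differentiability, let $v=\nabla u(x)-\nabla\bar\psi(x)$. Test the conjugate at $x+v/\max(1+\beta,|v|)$, which lies in $B_R$. Property 1 gives
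$$e_\psi(x)\ge\frac{|v|^2}{2\max(1+\beta,|v|)}\gtrsim\min(|v|^2,1).$$
Because of the projection in the definition of $\hat T$, it follows that $|\hat T-T|^2\lesssim e_{\psi_n}$ almost everywhere on $B_{R-1}$. By Properties 2 and 3, the network $\psi^\circ$ from Theorem 3.6(b) has $e_{\psi^\circ}\le2c\varepsilon$ there.

By Proposition 3.2 with $g=0$, a draw from $\mu$ lies within $2M$ of a standard Gaussian vector. Hence $\mu(B_{R-1}^c)\le n^{-2}$. Outside an event of probability $2/n$, all source samples and the preimages under $T$ of all target samples lie in $B_{R-1}$. Given this, they are independent draws from $\mu'=\mu(\cdot\mid B_{R-1})$.

Let $\mathcal E$ be the supremum over the class of the absolute difference between the empirical objective and its conditional mean. Since $\psi_n$ is a minimizer,
$$\int e_{\psi_n}\,d\mu'\le2c\varepsilon+2\mathcal E .$$

Both integrands in the objective have oscillation $O(R^2)$ on the supports. By Property 2, they depend 1-Lipschitz on $\psi\in L^\infty(B_R)$. Discretizing the network parameters gives a $1/n$-net whose log-cardinality is polynomial in $D$, $W$, $d$, $\log\kappa$ and $\log(nR)$. Hoeffding's inequality bounds the mean of $\mathcal E$. Since $|\hat T-T|\le4M$, we conclude that
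$$\mathbb E\|\hat T-T\|_{L^2(\mu)}^2\lesssim c\varepsilon+\big(dRD_0W_0\log(2\kappa_0)/\varepsilon\big)^C\sqrt{\frac{\log n}n}.$$
Finally, $R\lesssim\sqrt d+\sqrt{\log n}$. Taking $c$ small and $n$ as in the statement makes the error at most $\varepsilon$. ∎
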